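\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\step}[1]{\par\medskip\noindent\fbox{\textit{#1}}\par\nopagebreak\smallskip}

\title{Overlearning in Policy Search for Controlled Diffusions:\\
Sharp Exponents at Every Decision Frequency}
\author{Claude}
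\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback policy trained on finitely many noise scenarios can learn to anticipate them. We determine how this effect depends on the decision frequency when actions affect the volatility. With $N$ scenarios, $H$ decisions on a fixed time interval, and $C^\gamma$ policies of a $d$-dimensional observation ($\gamma\ge1$, $d\ge3$), the worst-case generalization gap is
\[
N^{-1/2}+\min\big\{N^{-(\gamma-1)/(d-2)},\ H^{1/2}(NH)^{-\gamma/d}\big\},
\]
up to a factor $N^{o(1)}$ that does not depend on $H$. The same expression gives the worst-case excess risk of empirical risk minimization. Thus Lipschitz policies overlearn at high frequency, and any additional H\"older regularity prevents this. The threshold $\gamma=1$ lies a full derivative below what rough path stability requires. The proof tracks each trained trajectory by adapted processes with few corrections.

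We also show that minimizing over a finite net of policies attains the minimax exponent $\min\{\gamma/d,1/2\}$ at every frequency.
\end{abstract}

\section{Introduction}

\paragraph{Policy search from scenarios.}
A common way to train a controller is to fix $N$ recorded or simulated noise paths, run each candidate policy on all of them, and minimize the average cost. This form of empirical risk minimization (ERM) is the PEGASUS method of reinforcement learning \cite{NJ}. It also underlies neural methods for stochastic control \cite{HE} and deep hedging \cite{BGTW}.

\paragraph{Overlearning.}
A feedback policy sees only the current observation. A trained policy, however, was selected with knowledge of the whole training set. If the observation identifies the scenario, the policy can respond to noise that has not yet occurred. Reppen and Soner \cite{RS} call this \emph{overlearning}. For a fixed number of decisions, they show that it occurs in sufficiently rich classes and is controlled by Rademacher complexity.

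\paragraph{Overlearning at high frequency.}
Suppose now that the system is a diffusion on $[0,1]$, controlled at $H$ equally spaced times. Must the training set grow with $H$, and if so, how fast?

For additive noise the answer is elementary. The cost of each scenario is Lipschitz in the policy for the uniform norm, so the bounds of supervised learning apply. When actions multiply the noise, as they do in hedging and investment, the same argument gives a Lipschitz constant of order $\exp(C\sqrt H)$. Mean-square stability estimates have no such growth, but they require a policy chosen independently of the noise. Rough path estimates do hold for all policies at once, but they require more than two derivatives. To our knowledge the question has remained open even for Lipschitz policies, the standard class in which the state equation is well posed.

\paragraph{Our work.}
We first prove that Dudley's entropy bound holds uniformly in $H$, up to a factor $N^{o(1)}$, for every uniformly Lipschitz class (Theorem~\ref{thm:entropy}). We then find the exponents for H\"older balls, whose entropy integral may diverge (Theorem~\ref{thm:holder}). For $1<\gamma<d/2$, the number of scenarios needed for a gap $\epsilon$ is, up to subpolynomial factors,
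\[
\min\big\{H^{d/(2\gamma)-1}\epsilon^{-d/\gamma},\ \epsilon^{-(d-2)/(\gamma-1)}\big\}.
\]
It grows polynomially in $H$ and then saturates. For $\gamma=1$ it is $H^{d/2-1}\epsilon^{-d}$ and never saturates. The upper bounds require only bounded Lipschitz coefficients. They allow degenerate volatility, path-dependent costs, and non-Markov noise of unknown law.

The lower bound applies to the excess risk of every empirical minimizer. It does not apply to all algorithms: restricting ERM to a net removes the dependence on $H$ and gives the minimax exponent (Corollary~\ref{cor:net}).

\paragraph{Related work.}
The closest work is \cite{RS}, discussed above. Ng and Jordan \cite{NJ} bound the number of scenarios by a polynomial in the horizon and a pseudo-dimension. More recently, \cite{BCR} proves generalization bounds for regularized mean-field networks through dynamic programming, \cite{HFG} analyzes random-feature policies trained on simulated paths, and \cite{BCSW} gives error estimates for neural feedback controls of degenerate diffusions. We know of no earlier matching bounds in both $N$ and $H$ for nonparametric policies.

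Rough path theory makes the solution of a differential equation locally Lipschitz in its vector field, path by path \cite{FV}; see \cite{BFT} for discrete-time stability estimates. Davie \cite{Davie} shows that below two derivatives, a vector field chosen after the Brownian path can destroy uniqueness. Our proof therefore uses stability only for policies in a fixed net.

Several ingredients are classical. These include chaining \cite{VW} and its martingale form \cite{RST}, and union bounds weighted by code length \cite{BC}. Telescoping along a H\"older stochastic flow appears in proofs of path-by-path uniqueness \cite{Sh}. The scale $N^{-1/(d-2)}$ is familiar from occupation measures of diffusions \cite{WZ}. Suboptimality of ERM for large classes in static problems goes back to \cite{BM}. The new step is Lemma~\ref{lem:shadow}, which bounds the number of corrections needed to track a trajectory in terms of their own code length.

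\paragraph{Organization of the paper.}
Section~\ref{sec:main} states the generalization bounds. Section~\ref{sec:net} analyzes policy search on a net. Section~\ref{sec:backtest} gives the lower bound in a trading model. Section~\ref{sec:proofs} proves the lemmas and propositions.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the uniform norm. For $\gamma\ge1$ let $s=\lceil\gamma\rceil-1$. The H\"older ball $\cH_\gamma$ consists of the maps $[0,1]^d\to\R^q$ each of whose components has all partial derivatives of order at most $s$ bounded by $1$, and those of order $s$ H\"older continuous with exponent $\gamma-s$ and constant $1$. In particular, $\cH_1$ is a Lipschitz ball. The positive constants $c,C,N_0$ depend only on the dimensions and on the parameters $L,\gamma,\eta$ below. They never depend on $N$ or $H$. We assume $N\ge3$ and put $\Lambda=\log N$.

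\section{Generalization of policies trained on scenarios}\label{sec:main}

\subsection{Classes with a finite entropy integral}

Let $h=1/H$. A \emph{scenario} is a random vector $\omega=(X_0,\xi_1,\dots,\xi_H)$ with $X_0\in\R^p$ and $\xi_k\in\R^m$. An observation map $\varphi:\R^p\to[0,1]^d$ is given. Under a policy $\pi:[0,1]^d\to\R^q$, the state evolves by
\begin{equation}\label{eq:state}
X_{k+1}=X_k+b_k(X_k,a_k)h+\sigma_k(X_k,a_k)\xi_{k+1},\qquad a_k=\pi(\varphi(X_k)).
\end{equation}
Time may be included in the state and in the observation. The cost of a scenario is
\[
g_\pi(\omega)=\Phi\big((X_k)_{k\le H},(a_k)_{k<H}\big).
\]
Given independent copies $\omega^1,\dots,\omega^N$ of $\omega$ and a policy class $\Pi$, define
\[
J(\pi)=\E g_\pi(\omega),\qquad J_N(\pi)=\frac1N\sum_{i=1}^Ng_\pi(\omega^i),\qquad
\Gap(\Pi)=\E\sup_{\pi\in\Pi}|J_N(\pi)-J(\pi)|.
\]

\begin{assumption}[Scenarios]\label{ass:noise}
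We have $|X_0|\le L$. With $\F_k=\sigma(X_0,\xi_1,\dots,\xi_k)$,
\[
\E[\exp(u\cdot\xi_{k+1})\mid\F_k]\le\exp(h|u|^2/2)\qquad\text{for all }u\in\R^m.
\]
\end{assumption}

\begin{assumption}[Dynamics and cost]\label{ass:system}
The maps $b_k,\sigma_k,\Phi$ are bounded by $L$. These maps and $\varphi$ are $L$-Lipschitz, where the arguments of $\Phi$ carry the norm $\max_k|x_k|+\max_k|a_k|$.
\end{assumption}

\begin{assumption}[Policies]\label{ass:policy}
Every $\pi\in\Pi$ is bounded by $L$ and is $L$-Lipschitz.
\end{assumption}

Brownian increments satisfy Assumption~\ref{ass:noise}, and \eqref{eq:state} is then the Euler scheme of a controlled diffusion. The ball $\cH_\gamma$ satisfies Assumption~\ref{ass:policy} once $L\ge\sqrt{dq}$. The supremum in $\Gap$ is measurable, because $\Pi$ is separable and $g_\pi(\omega)$ is continuous in $\pi$.

Let $M(r)$ be the logarithm of the size of a smallest $r$-net of $(\Pi,\|\cdot\|_\infty)$ contained in $\Pi$.

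\begin{theorem}[Entropy bound at every frequency]\label{thm:entropy}
Under Assumptions~\ref{ass:noise}--\ref{ass:policy}, for every $\eta>0$ and all $N,H$,
\[
\Gap(\Pi)\le CN^{-1/2+\eta}\Big(1+\int_0^1\sqrt{M(r)}\,dr\Big).
\]
\end{theorem}

Both this theorem and the next rest on one estimate. It describes a policy at the accuracies $r_l=2^{-l}$ in two ways. Up to a level $l_*$ it uses a net, whose cost is shared by all $N$ scenarios. Beyond $l_*$ it uses Taylor polynomials along each trajectory.

\begin{proposition}[Multiscale bound]\label{prop:master}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:policy} hold. Fix $\eta\in(0,1/2]$ and let $l_0=\lceil\eta\log_2N\rceil$. Take $l_*=\infty$, or, if $\Pi\subset\cH_\gamma$, any integer $l_*\ge l_0$. Put
\[
(M_l,\nu_l)=
\begin{cases}
\big(M(r_l),\,0\big),&l\le l_*,\\[2pt]
\big(0,\ \min\{H,\,N^{3\eta}r_l^{-2(1+\eta)/\gamma}\}\big),&l>l_*.
\end{cases}
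\]
Then
\[
\Gap(\Pi)\le CN^{2\eta}\cE,\qquad
\cE:=\sum_{l\ge l_0}r_l\bigg(\sqrt{\frac{M_l+\Lambda+l}{N}}+\sqrt{l\nu_l}\bigg).
\]
\end{proposition}

Theorem~\ref{thm:entropy} is the case $l_*=\infty$, since $r_l\sqrt{M(r_l)}\le2\int_{r_{l+1}}^{r_l}\sqrt{M(r)}\,dr$ and $\eta$ is arbitrary.

\subsection{H\"older classes}

For $\Pi=\cH_\gamma$ one has $M(r)\le Cr^{-d/\gamma}$ for $r\le1$ \cite[Theorem~2.7.1]{VW}. Theorem~\ref{thm:entropy} therefore gives $N^{-1/2+\eta}$ when $\gamma>d/2$. To cover smaller $\gamma$, define for $d\ge3$
\[
\mu=\min\big\{N^{-(\gamma-1)/(d-2)},\ H^{1/2}(NH)^{-\gamma/d}\big\},\qquad \rho=N^{-1/2}+\mu.
\]
If $\gamma>d/2$, then $\mu\le N^{-1/2}$. If $\gamma\le d/2$, then
\begin{equation}\label{eq:delta}
\mu=N^{-1/2}\delta_*^{\,\gamma-d/2},\qquad
\delta_*:=\max\big\{N^{-1/(d-2)},(NH)^{-1/d}\big\}.
\end{equation}

\begin{theorem}[Sharp exponents]\label{thm:holder}
Let $d\ge3$, $\gamma\ge1$ and $H\ge2$.
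\begin{enumerate}
\item Under Assumptions~\ref{ass:noise}--\ref{ass:system}, $\Gap(\cH_\gamma)\le CN^\eta\rho$ for every $\eta>0$. Every measurable minimizer $\hat\pi$ of $J_N$ over $\cH_\gamma$ satisfies
\[
\E J(\hat\pi)-\min_{\cH_\gamma}J\le CN^\eta\rho.
\]
\item There is a system satisfying these assumptions, with Brownian increments and with $p,m,q,L$ depending only on $d$, for which $\Gap(\cH_\gamma)\ge c\rho$ and every such $\hat\pi$ satisfies
\[
\E J(\hat\pi)-\min_{\cH_\gamma}J\ge c\rho.
\]
\end{enumerate}
In particular, the worst-case gap tends to zero as $N\to\infty$, uniformly in $H$, if and only if $\gamma>1$.
\end{theorem}

\begin{proof}
Part 2 follows from Proposition~\ref{prop:lower}, as explained in Section~\ref{sec:backtest}. In part 1 the excess risk is at most $2\Gap(\cH_\gamma)$, so it suffices to bound the gap. By Theorem~\ref{thm:entropy} we may assume $\gamma\le d/2$. If $\gamma=1$ and $\delta_*=N^{-1/(d-2)}$, then $\mu=1$ and the bound is trivial.

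In the remaining cases take $\eta\le1/d$, with $\eta<\gamma-1$ if $\gamma>1$. Set $l_*=\lceil\gamma\log_2(1/\delta_*)\rceil$. Since $N^{-1}\le\delta_*\le N^{-1/d}$, we have $l_0\le l_*\le C\Lambda$. By the entropy bound and \eqref{eq:delta},
\[
\sum_{l\ge l_0}r_l\sqrt{(M_l+\Lambda+l)/N}\le C\Lambda\rho.
\]
If $\delta_*=(NH)^{-1/d}$, then $\nu_l\le H$ gives
\[
\sum_{l>l_*}r_l\sqrt{l\nu_l}\le C\sqrt{\Lambda H}\,\delta_*^\gamma=C\sqrt\Lambda\,\mu.
\]
If $\delta_*=N^{-1/(d-2)}$, then $\gamma>1$ and $\mu=\delta_*^{\gamma-1}$, and the other bound on $\nu_l$ gives
\[
\sum_{l>l_*}r_l\sqrt{l\nu_l}\le C\sqrt\Lambda\,N^{3\eta/2}\delta_*^{\gamma-1-\eta}\le C\sqrt\Lambda\,N^{5\eta/2}\mu.
\]
Proposition~\ref{prop:master} yields $\Gap(\cH_\gamma)\le CN^{5\eta}\rho$, and $\eta$ can be arbitrarily small.
\end{proof}

\begin{remark}
The upper bounds pass to continuous time. Suppose the noise is Brownian, the coefficients do not depend on $k$, and $\Phi$ is a bounded Lipschitz functional of continuous paths. For each policy, the interpolated Euler scheme converges uniformly in probability to the It\^o solution. The bounds with $H=\infty$ therefore hold for every finite subclass, and by monotone convergence for every countable subclass.
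\end{remark}

\begin{remark}
The two parts of Theorem~\ref{thm:holder} differ by the factor $N^\eta$, and we do not determine the exact subpolynomial correction. For $d\le2$, Theorem~\ref{thm:entropy} covers every $\gamma\ge1$ except $(\gamma,d)=(1,2)$, which we do not treat.
\end{remark}

\section{Benefit of quantization: the minimax exponent at every frequency}\label{sec:net}

The policies that overlearn oscillate with very small amplitude, so their oscillations have little effect on the true cost. The following algorithm discards them.

\begin{algorithm}[h]
\caption{Policy search on a net}\label{alg:net}
\begin{algorithmic}[1]
\Require Scenarios $\omega^1,\dots,\omega^N$ and smoothness $\gamma$
\State Set $r=N^{-\gamma/d}$
\State Choose a smallest $r$-net $\Pi_r\subset\cH_\gamma$, without using the scenarios
\State \Return a minimizer $\tilde\pi$ of $J_N$ over $\Pi_r$
\end{algorithmic}
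\end{algorithm}

\begin{corollary}[Excess risk on a net]\label{cor:net}
Under Assumptions~\ref{ass:noise}--\ref{ass:system}, for all $\gamma\ge1$, $\eta>0$ and $N,H$,
\[
\E J(\tilde\pi)-\min_{\cH_\gamma}J\le CN^{-\min\{\gamma/d,\,1/2\}+\eta}.
\]
When the scenario law is unknown, no algorithm has a larger exponent uniformly over these systems.
\end{corollary}

\begin{proof}
Let $X,X'$ be the trajectories of two fixed policies $\pi,\pi'\in\cH_\gamma$, and put $e_k=\E\max_{t\le k}|X_t-X'_t|^2$. Doob's inequality gives $e_k\le Ch\sum_{t<k}(e_t+\|\pi-\pi'\|_\infty^2)$. By Gronwall's inequality, $|J(\pi)-J(\pi')|\le C\|\pi-\pi'\|_\infty$. The excess risk is therefore at most $Cr+2\Gap(\Pi_r)$. The entropy of $\Pi_r$ at scale $u$ is at most $C\max\{u,r\}^{-d/\gamma}$, so Theorem~\ref{thm:entropy} gives the upper bound.

The lower bound is the standard one for static problems. Take $q=1$, $b=\sigma=0$ and $X_0=(o,y)$, let the observation be $o\in[0,1]^d$, and let $\Phi=\min\{|a_0-y|,1\}$. Let $o$ be uniform on $2N$ points at mutual distance at least $cN^{-1/d}$. Give each point a label $y=\pm c'N^{-\gamma/d}$. For small $c'$, a sum of disjoint bumps in $\cH_\gamma$ has zero cost. At least half of the points are absent from the sample. Averaging over independent uniform signs shows that every algorithm has expected cost at least $c'N^{-\gamma/d}/2$ for some labeling. Finally, the bound $cN^{-1/2}$ follows by fixing $o$ and testing between the two laws of $y\in\{\pm1/2\}$ with $\PP(y=1/2)=1/2\pm c''N^{-1/2}$.
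\end{proof}

For $d\ge3$ and $\gamma<d/2$ one has $(\gamma-1)/(d-2)<\gamma/d$. At high frequency, ERM over the whole ball is thus polynomially worse than Algorithm~\ref{alg:net}. This comparison concerns sample size only; we make no claim about computation.

\section{Application: spurious profits in backtests}\label{sec:backtest}

\paragraph{A market with no signal.}
Let $(\zeta_k,\zeta'_k)\in\R^d\times\R$ be independent $\mathcal N(0,hI)$ vectors, and let $\chi$ be the projection of $\R$ onto $[-1,1]$. The state $(Z,y)\in\R^d\times\R$ starts at zero, the action is $(a^1,a^2)$, and
\[
Z_{k+1}=Z_k+\zeta_{k+1},\qquad y_{k+1}=y_k+\mathbf 1_{\{k\ge H/2\}}\,\chi(a^1_k)\,\zeta'_{k+1}.
\]
The observation $o_k\in[0,1]^d$ has coordinates $\operatorname{dist}(Z_k^j,2\mathbb Z)$. We read $o_k$ as a vector of indicators, $\zeta'$ as price changes, and $y$ as trading gains. The indicators are independent of the price, so $\E\chi(y_H)=0$ for every fixed trading rule. Let
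\[
G(f)=\frac1N\sum_{i=1}^N\chi(y^i_H)
\]
be the backtest profit of the rule $a^1_k=f(o_k)$. Let $G^*\ge0$ be its maximum over the scalar H\"older ball, which is compact.

\begin{proposition}[Spurious profit]\label{prop:lower}
For $d\ge3$, $\gamma\ge1$ and $H\ge2$, there is $c_*=c_*(d,\gamma)\in(0,1/2]$ such that $\PP(G^*>c_*\rho)\ge c_*$.
\end{proposition}

\paragraph{From spurious profit to excess risk.}
Suppose the second action at time zero decides whether to enter the market for a fee $\kappa=c_*\rho\le1$:
\[
\Phi=\chi(a_0^2)^+\big(\kappa-\chi(y_H)\big).
\]
Assumptions~\ref{ass:noise}--\ref{ass:system} hold with $L=L(d)$. For $\pi=(\pi^1,\pi^2)\in\cH_\gamma$ put $e=\pi^2(0)^+$, which ranges over $[0,1]$ independently of $\pi^1$. Then
\[
J(\pi)=\kappa e,\qquad J_N(\pi)=e\big(\kappa-G(\pi^1)\big).
\]
Hence $\min J=0$ and $\sup(J-J_N)=G^*$. On the event $G^*>\kappa$, every empirical minimizer has $e=1$ and excess risk $\kappa$. This proves part 2 of Theorem~\ref{thm:holder}.

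\begin{remark}
For $\gamma=1$, the bumps in the proof can be piecewise linear, so the profitable rule is a ReLU network with Lipschitz constant at most $1$. Once $H\ge N^{2/(d-2)}$, such networks show a backtest profit of constant order with probability bounded below, however large $N$ is.
\end{remark}

\section{Proofs of lemmas and propositions}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:master} (multiscale bound)}

We have $N^{-\eta}/2<r_{l_0}\le N^{-\eta}$ and $1\le l_0\le C\Lambda$. Also $\cE\ge r_{l_0}/\sqrt N\ge1/(2N)$. Since $\Gap(\Pi)\le2L$, we may assume that $N\ge N_0$ and $\cE<r_{l_0}$. For a policy $f$ write $b_t^f(x)=b_t(x,f(\varphi(x)))$, and define $\sigma_t^f$ likewise. The proof uses the following objects and three lemmas.

\paragraph{Grids.}
For $l\ge0$, let $B_l$ be the largest power of two not exceeding $\max\{1,H8^{-l}\}$. Let $\mathcal G_l$ be the set of multiples of $B_l$ in $\{0,\dots,H\}$, and let $\fl tl$ be its last point not exceeding $t$. Then
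\begin{equation}\label{eq:grid}
\mathcal G_l\subset\mathcal G_{l+1},\qquad|\mathcal G_l|\le3\cdot8^l,\qquad(t-\fl tl)h\le8^{-l}.
\end{equation}

\paragraph{Words.}
For $l\le l_*$ let $\mathcal D_l$ be empty. For $l>l_*$ let $\mathcal D_l$ consist of the polynomial maps $\R^d\to\R^q$ of degree at most $\lceil\gamma\rceil-1$ with coefficients in $r_l\mathbb Z\cap[-C,C]$. For large enough $C$, rounding a Taylor polynomial gives, for each $\pi\in\cH_\gamma$ and $o\in[0,1]^d$, some $P\in\mathcal D_l$ with
\begin{equation}\label{eq:taylor}
|P(o')-\pi(o')|\le C\big(|o'-o|^\gamma+r_l\big),\qquad o'\in[0,1]^d.
\end{equation}
A \emph{letter} of level $l\ge1$ is a point of $\mathcal G_l$ together with either a \emph{kick} $\pm r_le_\alpha$, where $e_\alpha$ is a coordinate vector of $\R^p$, or an element of $\mathcal D_l$. There are at most $e^{Cl}$ letters. A \emph{word} $w$ is a finite list of letters, and $|w|$ is its length.

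\paragraph{Shadows.}
Fix a policy $f$ and a word $w$ of level $l$. At $k\in\mathcal G_l$, let $f^k$ be the polynomial in $w$ with the latest grid point not exceeding $k$, with ties broken by position in the list. If there is none, let $f^k=f$. The \emph{shadow} of $(f,w)$ starts from $Y_0^-=X_0$. For consecutive grid points $k<k'$ it follows
\[
Y_k=Y_k^-+(\text{sum of the kicks of $w$ at $k$}),\qquad
Y_{k'}^-=Y_k+\sum_{t=k}^{k'-1}\big(\hat b_th+\hat\sigma_t\xi_{t+1}\big),
\]
where $\hat b_t=b_t^{f^k}(Y_k)$ and $\hat\sigma_t=\sigma_t^{f^k}(Y_k)$ whenever $\fl tl=k$. Kicks are also applied at the last grid point. For fixed $(f,w)$, the coefficient $\hat\sigma_t$ is $\F_t$-measurable.

\paragraph{Tests.}
A \emph{test} of level $j\ge0$ is a nonzero deterministic sequence $(\theta_t)_{t<H}$ in $\{-1,0,1\}^p$ that changes value only at points of $\mathcal G_j$. If it changes value $n$ times, set $\|\theta\|=(j+1)(n+1)$. Let $\tau(\theta)=h\,|\{t:\theta_t\ne0\}|$.

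\medskip
The first lemma allows words and tests to be chosen after seeing the noise. The constant $C_0$ in its statement is fixed in \eqref{eq:coef} below, by an argument that does not use the lemma.

\begin{lemma}[Cost of anticipation]\label{lem:code}
For $l\ge1$ and fixed policies $f,f'$, there is a random variable $\Xi=\Xi_l(f,f')\ge0$ with $\E e^{\Xi}\le1+3/N$ and the following property. Let $w,w'$ be any words of levels $l,l+1$, and let $\hat\sigma,\hat\sigma'$ be the coefficients of the shadows of $(f,w),(f',w')$. For either of the processes
\[
\Gamma_t=\frac{\hat\sigma_t}{L},\qquad
\Gamma_t=\frac{\hat\sigma'_t-\hat\sigma_t}{\max\{2C_0r_l,\,|\hat\sigma'_t-\hat\sigma_t|\}},
\]
and for every test $\theta$ of any level,
\[
S:=\max_{k\le H}\Big|\sum_{t<k}\theta_t\cdot\Gamma_t\xi_{t+1}\Big|
\le C\sqrt{\tau(\theta)}\,\Big(\Xi+\Lambda+l(1+|w|+|w'|)+\|\theta\|\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
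Let $\mathsf c$ denote a choice of $w,w',\theta$ and of one of the two processes. For fixed $\mathsf c$, the process $\Gamma$ is adapted and $|\Gamma_t|\le1$. Assumption~\ref{ass:noise} and the maximal inequality for exponential supermartingales give
\[
\PP(S\ge x)\le2\exp\big(-x^2/(2p\tau(\theta))\big).
\]
Thus $V_{\mathsf c}=S^2/(4p\tau(\theta))$ satisfies $\E e^{V_{\mathsf c}}\le3$.

There are at most $e^{Cln}$ words of length $n$ at level $l$ or $l+1$. There are at most $e^{C(j+1)(n+1)}$ tests of level $j$ with $n$ changes. For a large constant $C_1$, the weights
\[
\lambda_{\mathsf c}=C_1\big(l(1+|w|+|w'|)+\|\theta\|\big)
\]
therefore satisfy $\sum_{\mathsf c}e^{-\lambda_{\mathsf c}}\le1$. Define $\Xi=\sup_{\mathsf c}(V_{\mathsf c}-\lambda_{\mathsf c}-\Lambda)^+$. The bound on $S$ holds by definition, and
\[
\E e^\Xi\le1+\frac1N\sum_{\mathsf c}e^{-\lambda_{\mathsf c}}\,\E e^{V_{\mathsf c}}\le1+\frac3N.\qedhere
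\]
\end{proof}

The second lemma is deterministic, so it applies to policies selected from the data.

\begin{lemma}[Tracking with few kicks]\label{lem:shadow}
Let $\pi\in\Pi$. For $l_0\le l\le l_*$ choose $f_l\in\Pi$ with $\|f_l-\pi\|_\infty\le r_l$, and set $f_l=0$ for $l>l_*$. Fix a scenario for which
\begin{equation}\label{eq:eps}
\varepsilon:=\sum_{l\ge l_0}r_l\Big(\sqrt{\Xi_l(f_l,f_{l+1})}+\sqrt{l\nu_l}\Big)\le r_{l_0},
\end{equation}
and let $X$ be the trajectory of $\pi$. Then $\max_k|X_k|\le C\Lambda$. Moreover, for each integer $l\in[l_0,l_*]$ there is a word $w_l$, consisting of $n_l$ kicks and no polynomials, such that the shadow $Y$ of $(f_l,w_l)$ satisfies
\[
\max_{t\le H}|X_t-Y_{\fl tl}|\le Cr_l,\qquad r_ln_l\le C\big(\varepsilon+r_l(\Lambda+l)\big).
\]
\end{lemma}

\begin{proof}
Let $\beta=1/(2+2\eta)\in[1/3,1/2)$. Call $X$ \emph{regular up to $K$} if
\begin{equation}\label{eq:regular}
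|X_k-X_{k'}|\le\big((k-k')h\big)^\beta\qquad\text{whenever }k'\le k\le K\text{ and }(k-k')h\le8^{-l_0}.
\end{equation}
This is trivial for $K=0$. Assume it holds for some $K\le H$. We construct words at every level $l\ge l_0$ that track $X$ up to $K$, count their kicks, and deduce regularity up to $K+1$ if $K<H$. No constant will depend on $K$.

\step{Step 1: Construct the words.}
For $l>l_*$ put $j(l)=\max\{l_0,\lceil l/(3\gamma\beta)\rceil\}\le l$. At each $k\in\mathcal G_{j(l)}$ with $k\le K$, place in $w_l$ a polynomial satisfying \eqref{eq:taylor} with $o=\varphi(X_k)$. By \eqref{eq:grid}, this uses at most $\min\{H+1,3\cdot8^{j(l)}\}\le C\nu_l$ letters. For $l\le l_*$ place no polynomials.

Next choose the kicks in chronological order. At $k\in\mathcal G_l$ with $k\le K$, consider each coordinate $D$ of $X_k-Y_k^-$. If $|D|<r_l$, do nothing. Otherwise let $z$ be an integer nearest to $D/r_l$, and add $|z|$ kicks of the sign of $z$ in that coordinate. The error in that coordinate is then at most $r_l/2$. Let $n_l$ be the total number of kicks, so that $|w_l|\le n_l+C\nu_l$.

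Let $t\le K$ and $k=\fl tl$. By \eqref{eq:grid}, \eqref{eq:regular} and $3\beta\ge1$,
\begin{equation}\label{eq:track}
|X_t-Y_k|\le(1+\sqrt p)\,r_l.
\end{equation}
The policy $f^k$ in force at $k$ is within $Cr_l$ of $\pi$ at the point $\varphi(Y_k)$. For $l\le l_*$ this holds by the choice of $f_l$. For $l>l_*$ it follows from \eqref{eq:taylor}, because
\[
|Y_k-X_{\fl k{j(l)}}|\le\sqrt p\,r_l+8^{-\beta j(l)}\le Cr_l^{1/\gamma}.
\]
Write $\hat b^l,\hat\sigma^l$ for the coefficients of the shadow at level $l$. Since $\pi$, $\varphi$, $b_t$ and $\sigma_t$ are Lipschitz, there is a constant $C_0$ such that
\begin{equation}\label{eq:coef}
|b_t^\pi(X_t)-\hat b^l_t|+|\sigma_t^\pi(X_t)-\hat\sigma_t^l|\le C_0r_l,\qquad t\le K,\ t<H.
\end{equation}

\step{Step 2: Chain across levels.}
Put $U_l=\sup_{j\ge l}r_jn_j$. This is finite. Indeed, for large $j$ we have $B_j=1$, and then \eqref{eq:coef} gives $n_j\le C\sum_{t\le H}(1+|\xi_t|)$.

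For the times in \eqref{eq:coef},
\[
\sigma_t^\pi(X_t)-\hat\sigma^l_t=\sum_{j\ge l}(\hat\sigma_t^{j+1}-\hat\sigma_t^j),\qquad
|\hat\sigma_t^{j+1}-\hat\sigma_t^j|\le2C_0r_j.
\]
The $j$th summand is therefore $2C_0r_j$ times the second process in Lemma~\ref{lem:code}. Apply that lemma at each level, and use
\[
\sum_{j\ge l}r_j\sqrt{jn_j}\le\sum_{j\ge l}\sqrt{jr_jU_l}\le C\sqrt{lr_lU_l}.
\]
For every test $\theta$ and every $k\le\min\{K+1,H\}$, we obtain
\begin{equation}\label{eq:chain}
\Big|\sum_{t<k}\theta_t\cdot\big(\sigma_t^\pi(X_t)-\hat\sigma_t^l\big)\xi_{t+1}\Big|
\le C\sqrt{\tau(\theta)}\,\Big(\varepsilon+r_l\sqrt{\Lambda+l+\|\theta\|}+\sqrt{lr_lU_l}\Big).
\end{equation}

\step{Step 3: Count the kicks.}
Fix $l$ with $n_l>0$, and let
\[
R_k=\sum_{t<k}\Big[\big(b_t^\pi(X_t)-\hat b_t^l\big)h+\big(\sigma_t^\pi(X_t)-\hat\sigma_t^l\big)\xi_{t+1}\Big].
\]
Suppose coordinate $\alpha$ is kicked at time $k$, with $D$ and $z$ as in Step 1. Let $k'$ be the previous time at which it was kicked, or $0$ if there is none. The error in this coordinate just after $k'$ is at most $r_l/2$, and $|D|\ge r_l$. Hence
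\[
r_l|z|\le|D|+r_l/2\le3\big(|D|-r_l/2\big)\le3|R_k^\alpha-R_{k'}^\alpha|.
\]
On $[k',k)$ let $\theta^\alpha$ be the sign of $R_k^\alpha-R_{k'}^\alpha$. Set $\theta^\alpha=0$ outside all such intervals. This defines a test of level $l$ with $\|\theta\|\le(l+1)(n_l+1)$ and
\[
r_ln_l\le3\sum_{t<K}\theta_t\cdot(R_{t+1}-R_t).
\]
By \eqref{eq:coef} and \eqref{eq:chain},
\[
r_ln_l\le C\Big(\varepsilon+r_l(\Lambda+l)+\sqrt{lr_lU_l}\Big).
\]
This is trivially true when $n_l=0$. The right side is nonincreasing in $l$, so it also bounds $U_l$. Since $U_l<\infty$, we can absorb the square root:
\begin{equation}\label{eq:count}
U_l\le C\big(\varepsilon+r_l(\Lambda+l)\big).
\end{equation}

\step{Step 4: Close the induction.}
By \eqref{eq:eps} and \eqref{eq:count}, $\Xi_{l_0}(f_{l_0},f_{l_0+1})\le1$ and $n_{l_0}\le C\Lambda$. Let $k'<k\le\min\{K+1,H\}$ and $\tau=(k-k')h$. Choose $j$ with $8^{-j-1}<\tau\le8^{-j}$. Enlarge $[k',k)$ to the smallest interval $I$ with endpoints in $\mathcal G_j\cup\{H\}$. Each test $\theta=e_\alpha\mathbf 1_I$ has $\tau(\theta)\le17\tau$ and $\|\theta\|\le3(j+1)$.

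Split $\sigma_t^\pi(X_t)$ into $\hat\sigma_t^{l_0}$ and the remainder. Bound the first part by Lemma~\ref{lem:code}, using its first process and the empty word $w'$. Bound the remainder by \eqref{eq:chain}. Subtracting the partial sums at $k$ and $k'$, and adding the drift, gives
\begin{equation}\label{eq:modulus}
|X_k-X_{k'}|\le C\sqrt\tau\,\big(\Lambda+\log(1/\tau)\big).
\end{equation}
If $\tau\le8^{-l_0}\le N^{-3\eta}$, the right side is at most $C\sqrt\tau\log(1/\tau)$. Since $\beta<1/2$, this is at most $\tau^\beta$ for $N\ge N_0$. So $X$ is regular up to $\min\{K+1,H\}$.

By induction we may take $K=H$. The claims now follow from \eqref{eq:track}, \eqref{eq:count}, and \eqref{eq:modulus} with $k'=0$.
\end{proof}

The third lemma controls the effect of a kick. For $f\in\Pi$ and $k\le k'$ in $\mathcal G_l$, let $\psi_{k,k'}(x)$ be the value at $k'$ of the shadow of $f$ with no letters, restarted from $x$ at time $k$. Call a scenario \emph{$(l,f)$-stable} if
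\[
|\psi_{k,k'}(x)-\psi_{k,k'}(x')|\le N^\eta r_l
\]
for all such $k,k'$ and all $x,x'$ with $|x|,|x'|\le N$ and $|x-x'|\le r_l$.

\begin{lemma}[Stability for a fixed policy]\label{lem:flow}
If $N\ge N_0$ and $r_l\ge1/(2N)$, then for each $f\in\Pi$ the scenario is $(l,f)$-stable with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
Fix $k$, $x$, $x'$ and an exponent $u\ge2$. Extend the two shadows to all integer times $t\ge k$ by their partial sums, and let $D_t$ be their difference. Their coefficients differ by at most $C|D_{\fl tl}|$. Also $\E[|\xi_{t+1}|^u\mid\F_t]\le C_uh^{u/2}$. The inequalities of Burkholder and H\"older give
\[
\E\max_{k\le t\le n}|D_t|^u\le C_u|x-x'|^u+C_uh\sum_{k\le n'<n}\E\max_{k\le t\le n'}|D_t|^u.
\]
By Gronwall's inequality, $\E\max_t|D_t|^u\le C_u|x-x'|^u$, uniformly in $H$ and $l$.

Kolmogorov's criterion \cite[Theorem~I.2.1]{RY} applies to Banach-valued fields on a cube of $\R^p$ with this moment bound. It bounds the $u$th moment of their H\"older seminorm of any order below $1-p/u$. Take $u>4p/\eta$. On a cube of side $3$, the seminorm of order $1-\eta/4$ of $x\mapsto(\psi_{k,k'}(x))_{k'}$, in the maximum norm, then exceeds $N^{\eta/2}$ with probability at most $C_uN^{-u\eta/2}$.

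We need $CN^p$ such cubes to contain every relevant pair $x,x'$, and there are at most $CN^3$ starting times $k$. For large $u$ and $N\ge N_0$, the union of the exceptional events has probability at most $1/N$. Outside it, each difference is at most $N^{\eta/2}r_l^{1-\eta/4}\le N^\eta r_l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
For $l_0\le l\le l_*$ fix an $r_l$-net $\mathcal N_l\subset\Pi$ of size $e^{M_l}$. For $l>l_*$ set $\mathcal N_l=\{0\}$. Let $l_1$ be the largest integer with $r_{l_1}>\cE$. Then $l_1\ge l_0$ and $1/(2N)<r_{l_1}\le2\cE$, so $l_1\le C\Lambda$. If $l_*$ is finite, then $\cE\ge r_{l_*+1}$, so $l_1\le l_*$.

\step{Step 1: An event that is good for all policies.}
By Lemma~\ref{lem:code} and independence, $\E\exp\big(\sum_i\Xi_l(f,f')(\omega^i)\big)\le e^3$. By Lemma~\ref{lem:flow}, the same bound holds for the exponential of the number of scenarios that are not $(l,f)$-stable. Markov's inequality and a union bound give, with probability at least $1-C/N$,
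\begin{align}
\sum_{i=1}^N\Xi_l(f,f')(\omega^i)&\le M_l+M_{l+1}+\Lambda+l+3
&&(l\ge l_0,\ f\in\mathcal N_l,\ f'\in\mathcal N_{l+1}),\label{eq:good1}\\
\big|\{i:\omega^i\text{ is not $(l,f)$-stable}\}\big|&\le M_l+\Lambda+l+3
&&(l_0\le l\le l_1,\ f\in\mathcal N_l).\label{eq:good2}
\end{align}
Fix a sample in this event, and write $\|v\|_N^2=N^{-1}\sum_iv_i^2$. For $\pi\in\Pi$, choose approximants $f_l\in\mathcal N_l$ as in Lemma~\ref{lem:shadow}. Let $\varepsilon_i$ be the sum in \eqref{eq:eps} for $\omega^i$. Minkowski's inequality and \eqref{eq:good1} give $\|(\varepsilon_i)_i\|_N\le C\cE$.

\step{Step 2: Cover the cost vectors.}
Let $l_0\le l\le l_1$. For $f\in\mathcal N_l$, let $\hat g_{l,f}(\omega)$ be the value of $\Phi$ at the states $\bar Y_t=\psi_{0,\fl tl}(X_0)$ and the actions $f(\varphi(\bar Y_t))$. We claim that whenever $\omega^i$ is $(l,f_l)$-stable,
\begin{equation}\label{eq:cost}
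|g_\pi(\omega^i)-\hat g_{l,f_l}(\omega^i)|\le CN^\eta(\varepsilon_i+\Lambda r_l).
\end{equation}
If $\varepsilon_i>r_{l_0}$, this follows from $|\Phi|\le L$. Otherwise take the shadow $Y$ from Lemma~\ref{lem:shadow}, and build it from $\bar Y$ by adding its kicks one at a time in chronological order. A kick at $k$ replaces the future path $\psi_{k,\cdot}(x)$ by $\psi_{k,\cdot}(x')$, where $|x-x'|=r_l$. Both points are within $r_ln_l$ of $Y_k$, so their norms are at most $C\Lambda\le N$. By stability,
\[
\max_{k\in\mathcal G_l}|Y_k-\bar Y_k|\le N^\eta r_ln_l.
\]
Lemma~\ref{lem:shadow} and the Lipschitz assumptions now give \eqref{eq:cost}.

Approximate $(g_\pi(\omega^i))_i$ by $\hat g_{l,f_l}(\omega^i)$ at the stable indices. At the other indices, round $g_\pi(\omega^i)$ to a multiple of $r_l$. For the fixed sample, the set of unstable indices depends only on $l$ and $f_l$, and its size is bounded by \eqref{eq:good2}. As $\pi$ ranges over $\Pi$, the approximating vectors therefore form a set of log-cardinality at most $C\Lambda(M_l+\Lambda)$. Since $\cE<r_l$, the approximation error in $\|\cdot\|_N$ is at most $CN^\eta\Lambda r_l$.

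\step{Step 3: Symmetrize and chain.}
Let $s_1,\dots,s_N$ be independent uniform signs. For a finite set $V\subset\R^N$, the sub-Gaussian maximal inequality gives
\[
\E_s\max_{v\in V}\Big|\frac1N\sum_is_iv_i\Big|\le\max_{v\in V}\|v\|_N\sqrt{\frac{2\log(2|V|)}N}.
\]
Apply it to the approximations at level $l_0$ and to the differences between consecutive levels up to $l_1$. Bound the last approximation error by Cauchy--Schwarz. This yields
\begin{align*}
\E_s\sup_{\pi\in\Pi}\Big|\frac1N\sum_is_ig_\pi(\omega^i)\Big|
&\le C\sqrt{\frac{\Lambda(M_{l_0}+\Lambda)}N}
+CN^\eta\Lambda\bigg(r_{l_1}+\sum_{l=l_0}^{l_1}r_l\sqrt{\frac{\Lambda(M_l+\Lambda)}N}\bigg)\\
&\le CN^\eta\Lambda^{3/2}\cE,
\end{align*}
where we used $1\le2N^\eta r_{l_0}$. Outside the event of Step 1, the left side is at most $L$. By symmetrization \cite[Lemma~2.3.1]{VW}, $\Gap(\Pi)$ is at most twice its expectation. Hence
\[
\Gap(\Pi)\le CN^\eta\Lambda^{3/2}\cE+C/N\le CN^{2\eta}\cE.\qedhere
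\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower} (spurious profit)}

\begin{proof}
Sums over $k$ in this proof run over the trading times $H/2\le k<H$, whose total duration lies in $[1/3,1/2]$.

For the rules $f\equiv\pm1$, the profit is plus or minus an average of $N$ independent, symmetric, bounded variables with variance bounded below. The Paley--Zygmund inequality, applied to its square, gives $\PP(G^*\ge cN^{-1/2})\ge c$. It remains to show that $\PP(G^*\ge c\mu)\ge c$ when $\gamma<d/2$.

\step{Step 1: Estimate occupation times.}
Let $\delta=1/\lfloor1/\delta_*\rfloor\in[\delta_*,2\delta_*]$ and $v=N\delta^d$. By \eqref{eq:delta},
\begin{equation}\label{eq:v}
\max\{\delta^2,h\}\le v\le2^d,\qquad c\mu\le\delta^\gamma/\sqrt v\le\mu\le1.
\end{equation}
Partition $[0,1]^d$ into cubes $Q$ of side $\delta$. Fix a nonzero smooth function $\phi$ with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\phi_Q$ be its rescaled copy on $Q$. Define
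\[
T_Q^i=h\sum_k\phi_Q(o_k^i)^2,\qquad W_Q^i=\sum_k\phi_Q(o_k^i)\,\zeta'^{\,i}_{k+1},\qquad
T_Q=\sum_iT_Q^i,\qquad W_Q=\sum_iW_Q^i.
\]
The observation is a reflected Brownian motion sampled at the times $kh$. At trading times its density lies between $c$ and $C$. Its transition density over a time $t\le1$ is at most $Ct^{-d/2}$. Hence $cv\le\E T_Q\le Cv$. Since $d\ge3$,
\[
\E(T_Q^i)^2\le C\delta^d\Big(h+\int_0^\infty\min\{1,\delta^dt^{-d/2}\}\,dt\Big)\le C\delta^d(h+\delta^2).
\]
Independence of the scenarios and \eqref{eq:v} give $\E T_Q^2\le Cv^2$. By Paley--Zygmund, $\PP(T_Q\ge c_1v)\ge c_1$ for a constant $c_1>0$.

\step{Step 2: Fit the signs to the price changes.}
Let
\[
s_Q=\operatorname{sign}(W_Q)\,\mathbf 1_{\{T_Q\ge c_1v\}},\qquad f=c_0\delta^\gamma\sum_Qs_Q\phi_Q.
\]
The bumps have disjoint supports, so $f$ belongs to the H\"older ball for all small enough $c_0$. The constants in the next two estimates do not depend on $c_0$. The gain in scenario $i$ is $y_H^i=c_0\delta^\gamma\sum_Qs_QW_Q^i$.

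Condition on all the paths $Z^i$. The variables $W_Q^i$ are then independent centered Gaussians with variances $T_Q^i$, because each observation meets at most one bump. By exchangeability of the scenarios,
\[
\E y_H^1=\frac{c_0\delta^\gamma}{N}\sum_Q\sqrt{\frac2\pi}\;\E\Big[\sqrt{T_Q}\,\mathbf 1_{\{T_Q\ge c_1v\}}\Big]
\ge c\,c_0\frac{\delta^\gamma}{\sqrt v}\ge c\,c_0\mu.
\]
Under the same conditioning, the terms $s_QW_Q^1$ are independent across $Q$. Each has variance at most $T_Q^1$. Its mean is $\sqrt{2/\pi}\,T_Q^1/\sqrt{T_Q}$ if $T_Q\ge c_1v$, and zero otherwise. Since $\sum_QT_Q^1\le1$, \eqref{eq:v} gives
\[
\E(y_H^1)^2\le c_0^2\delta^{2\gamma}\Big(1+\frac1{c_1v}\Big)\le Cc_0^2\mu^2.
\]

\step{Step 3: Account for the clipping.}
We have $\chi(y)\ge y-y^2$ and $\mu\le1$. Fixing $c_0$ small enough therefore gives $\E G(f)\ge c\mu$. Also $\E G(f)^2\le\E(y_H^1)^2\le C\mu^2$. By Cauchy--Schwarz,
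\[
\PP\big(G(f)\ge\tfrac12\E G(f)\big)\ge\frac{(\E G(f))^2}{4\,\E G(f)^2}\ge c.
\]
Since $G^*\ge G(f)$ and $\rho\le2\max\{N^{-1/2},\mu\}$, the proposition follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{NJ} A.~Y. Ng and M.~I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In \emph{Uncertainty in Artificial Intelligence}, 2000.

\bibitem{HE} J.~Han and W.~E. Deep learning approximation for stochastic control problems. arXiv:1611.07422, 2016.

\bibitem{BGTW} H.~Buehler, L.~Gonon, J.~Teichmann, and B.~Wood. Deep hedging. \emph{Quantitative Finance}, 19, 2019.

\bibitem{RS} A.~M. Reppen and H.~M. Soner. Deep empirical risk minimization in finance: Looking into the future. \emph{Mathematical Finance}, 33, 2023.

\bibitem{BCR} B.~Baros, S.~N. Cohen, and C.~Reisinger. Mean-field generalisation bounds for learning controls in stochastic environments. arXiv:2508.16001, 2025.

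\bibitem{HFG} G.~He, D.~Filipovi\'c, and L.~Gonon. Random feature neural networks for stochastic optimal control. arXiv:2611.30804, 2026.

\bibitem{BCSW} O.~Bokanowski, J.-F. Chassagneux, M.~Scaratti, and X.~Warin. Neural feedback approximation for stochastic control with degenerate diffusions: Error estimates and numerical analysis. arXiv:2607.10254, 2026.

\bibitem{FV} P.~K. Friz and N.~B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{BFT} C.~Bayer, P.~K. Friz, and N.~Tapia. Stability of deep neural networks via discrete rough paths. arXiv:2201.07566, 2022.

\bibitem{Davie} A.~M. Davie. Differential equations driven by rough paths: An approach via discrete approximation. \emph{Applied Mathematics Research eXpress}, 2008.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

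\bibitem{RST} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.

\bibitem{BC} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37, 1991.

\bibitem{Sh} A.~V. Shaposhnikov. Some remarks on Davie's uniqueness theorem. \emph{Proceedings of the Edinburgh Mathematical Society}, 59, 2016.

\bibitem{WZ} F.-Y. Wang and J.-X. Zhu. Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 59, 2023.

\bibitem{BM} L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probability Theory and Related Fields}, 97, 1993.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.

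\end{thebibliography}

\end{document}
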